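# Streett Games with Nested Responses and Costs: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Streett game with costs, every type of request has its own set of responses and its own cost function. We ask which inclusions between response sets and between cost functions make these games easier to solve. We answer this for every family of such inclusion patterns that is closed under deleting Streett pairs, with request sets left unconstrained. Determining the winner is in PTIME, polynomial-time Turing equivalent to solving parity games, coNP-complete, PSPACE-complete, or EXPTIME-complete, and five order-theoretic parameters tell which case applies.

In particular, parity games with one cost function per odd color are EXPTIME-complete, which closes a gap left by Fijalkow and Zimmermann. With a fixed number $k$ of cost functions they remain Turing equivalent to parity games, and a game $\mathcal G$ can be solved in space $|\mathcal G|^{O(\sqrt k)}$. For large $k$, deterministic time $|\mathcal G|^{\Omega(\sqrt k)}$ is necessary, without any complexity-theoretic assumption.

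## 1. Introduction

Parity and Streett conditions demand that almost all requests are answered, but say nothing about the delay. Finitary conditions [4] add a bound on the number of steps between a request and its response. Fijalkow and Zimmermann [10] unified both variants by measuring the delay with a cost function, which may model any resource. They showed that parity games with costs are as easy as parity games, whereas Streett games with costs are EXPTIME-complete.

These two models differ in two respects. In a parity game with costs, the response sets are nested and all requests share one cost function. In a Streett game with costs, neither the response sets nor the cost functions are related. Much lies in between. A system may have many priorities but only a few resources, or two separate hierarchies of priorities, or costs that depend monotonically on the priority. One intermediate case appears in the conclusion of [10]: parity games with a cost function for each odd color are stated to be PSPACE-hard and in EXPTIME, and the gap is left open.

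We ask which inclusions are responsible for the complexity. A *signature* prescribes inclusions between response sets and between sets of increment-edges. It may also prescribe that a cost function is constantly zero or constantly one. Thus, the classical, finitary, and cost variants of parity and Streett games are all given by families of signatures.

Our main result (Theorem 2.3) determines the complexity of every family of signatures that is closed under deleting pairs. Five cases occur: PTIME, equivalence to parity games, and completeness for coNP, PSPACE, or EXPTIME. The open case of [10] is EXPTIME-complete. This holds even if every edge that is costly for a color is also costly for all smaller colors. If it is costly for all larger colors instead, the problem is equivalent to parity games. The class PSPACE appears elsewhere: with arbitrarily many cost functions, two nested response sets yield a PSPACE-complete problem, while two unrelated ones yield an EXPTIME-complete problem.

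We then quantify the price of additional resources in parity games (Theorem 6.1). For every fixed $k$, parity games with $k$ cost functions reduce to parity games. Nevertheless, even a polynomial-time algorithm for parity games would leave them with an exponent of at least $\Omega(\sqrt k)$. The same square root appears in an upper bound on space.

The lower bounds use open requests as storage. The obstacle is that nested responses do not allow overwriting: erasing a request also erases all smaller ones. We avoid it by moving the data between polynomially many slots according to the carries of a counter, which is itself part of the data. For the space bounds, we let Player 1 reveal a progress measure for an exponentially large Streett game piece by piece, and show that a verifier needs only few pieces.

The closest earlier work is [10], whose reduction to $\omega$-regular games is our starting point. Parity games with one cost function were studied further with respect to reductions to parity games [12], optimal bounds [16], and negative weights [15]. EXPTIME-hardness is known for request-response games [5], for finitary Streett games (an unpublished result of Chatterjee, Henzinger, and Horn reported in [10]), and for conjunctions of finitary parity conditions [2]. All three models offer unboundedly many unrelated response sets. Storing bits in open requests is an idea from this line of work. Our PSPACE-hardness proof is close to the one for generalized reachability games [9], and our coNP-hardness proof adapts those for Streett and generalized parity games [8, 6]. Unconditional polynomial lower bounds for games via the time hierarchy theorem go back to [1].

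Section 2 introduces signatures and states the classification. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 treats parity games with $k$ cost functions.

## 2. Definitions

We write $[n]=\{0,\dots,n-1\}$. An *arena* is a finite directed graph $(V,E)$ without terminal vertices, in which every vertex belongs to Player 0 or to Player 1. Plays, strategies, and winning regions are defined as usual. A *trap* for Player 0 is a set of vertices that she cannot leave and in which Player 1 can stay.

A play satisfies a *Streett pair* $(Q,P)$ of sets of vertices, or of edges, if it visits $P$ infinitely often or $Q$ finitely often. In a *Streett game*, Player 0 has to satisfy all given pairs. These games are determined, and Player 1 has a positional strategy that is winning from his whole winning region [17]. Deciding whether Player 0 wins is in coNP [8], and in PTIME for a fixed number of pairs [13].

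### 2.1. Winning Conditions

Let $D$ be a finite set, whose elements we call *pairs*. Every $x\in D$ comes with sets $Q_x,P_x\subseteq V$ and with a cost function, given by its set $I_x\subseteq E$ of increment-edges. Vertices in $Q_x$ *raise* $x$, vertices in $P_x$ *answer* $x$, and edges in $I_x$ *charge* $x$. Throughout, $n=|V|$, $d=|D|$, and $|\mathcal G|$ is the size of the encoding of a game $\mathcal G$.

A visit to $Q_x$ is a *request* of $x$. It is answered by the first visit to $P_x$ at the same or a later position, and its cost is the number of edges in between that charge $x$. A pair is *open* after a play prefix if the prefix contains a request of it that has not been answered yet.

In the *Streett game with costs*, Player 0 wins a play if, for some $b$, all but finitely many requests are answered with cost at most $b$. In the *bounded Streett game with costs*, it is additionally required that no unanswered request of a pair $x$ is followed by infinitely many edges charging $x$.

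A *parity game with multiple cost functions* is the special case given by a coloring of the vertices by natural numbers. There is one pair for each odd color $c$, raised by the vertices of color $c$ and answered by those of larger even color. The game has *$k$ cost functions* if there are at most $k$ distinct sets $I_c$.

Let $L_x$ be the set of plays that satisfy $(Q_x,P_x)$ and in which no unanswered request of $x$ is followed by infinitely many edges charging $x$. We use the following results.

**Proposition 2.1** ([10, Sections 4 and 6]).

1. *The bounded game has the same winning regions as the game with winning condition $\bigcap_{x\in D}L_x$.*
2. *A Streett game with costs can be solved in polynomial time by solving at most $n+1$ bounded games on subarenas.*
3. *Player 1 wins a Streett game with costs from $v$ if and only if $v$ lies in a trap for Player 0 such that he wins the bounded game restricted to this trap from every vertex.*
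4. *Both types of games can be solved in exponential time.*

Item 3 is contained in the correctness proof of the algorithm behind Item 2.

### 2.2. Signatures

A *signature* $\Sigma=(D,\le_P,\le_I)$ consists of a preorder $\le_P$ on $D$ and a preorder $\le_I$ on $D\cup\{\mathbf 0,\mathbf 1\}$, in which $\mathbf 0$ is a least element, $\mathbf 1$ is a greatest element, and $\mathbf 1\not\le_I\mathbf 0$. Put $I_{\mathbf 0}=\emptyset$ and $I_{\mathbf 1}=E$. A game *has signature* $\Sigma$ if

$$x\le_P y\ \text{ implies }\ P_y\subseteq P_x\qquad\text{and}\qquad x\le_I y\ \text{ implies }\ I_x\subseteq I_y .$$

Further inclusions may hold, and the sets $Q_x$ are arbitrary. Subarenas inherit the signature.

A pair $x$ is *free* if $x\le_I\mathbf 0$. It is *timed* if $\mathbf 1\le_I x$, and *untimed* otherwise. So a game has signature $\Sigma$ exactly if two conditions hold: every vertex answers a $\le_P$-downward closed set, and every edge charges a $\le_I$-upward closed set that contains all timed pairs and no free one.

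The equivalence classes of $\le_P$ are simply called *classes*. They are partially ordered by $\le_P$. A class is untimed if it contains an untimed pair.

For non-free pairs, we say that $y$ *dominates* $x$, written $x\preceq y$, if $x\le_P y$ and $x\le_I y$. In this case, $y$ is answered at most as often as $x$ and charged at least as often. An *antichain* is a set of pairwise $\preceq$-incomparable non-free pairs.

**Definition 2.2.** A signature has the following parameters.

- Its *spread* is the largest number of classes met by one antichain.
- Its *parallel width* is the largest $N$ such that two incomparable classes each contain an antichain of size $N$. It is $0$ if the classes form a chain.
- Its *width* is the largest size of an antichain.
- Its *defect* is the least number of untimed classes whose deletion turns the untimed classes into a chain.
- Its *index* is the number of untimed classes.

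A *family* $\mathcal C$ is a set of signatures that is closed under renaming and deleting pairs. The problem $\mathrm{Solve}(\mathcal C)$ asks, given $\Sigma\in\mathcal C$, a Streett game with costs of signature $\Sigma$, and a vertex, whether Player 0 wins from this vertex. Membership of $\Sigma$ in $\mathcal C$ is promised, so $\mathcal C$ need not be decidable.

**Theorem 2.3.** *For every family $\mathcal C$, the complexity of $\mathrm{Solve}(\mathcal C)$ is given by the first case that applies.*

1. *If spread or parallel width is unbounded on $\mathcal C$, it is EXPTIME-complete.*
2. *If width is unbounded, it is PSPACE-complete.*
3. *If defect is unbounded, it is coNP-complete.*
4. *If index is unbounded, it is equivalent to solving parity games under polynomial-time Turing reductions.*
5. *Otherwise, it is in PTIME.*

*The same holds for bounded Streett games with costs.*

Completeness refers to polynomial-time many-one reductions.

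**Example 2.4.** Let $\le_P$ be a linear order on $d\ge1$ pairs, none of which is free or timed. If $\le_I$ orders the pairs in the same way, then the width is $1$, the defect is $0$, and the index is $d$, so Case 4 applies. If $\le_I$ orders them in reverse, then $D$ is an antichain and the spread is $d$, so Case 1 applies.

## 3. Solving Games of Bounded Width via Streett Games

For parity games with costs, it suffices to remember the largest open request [10]. In this section, we generalize this by remembering the undominated ones.

Two pairs that dominate each other have the same responses and costs. They can be merged by uniting their request sets, which increases no parameter. In Sections 3 and 4, we therefore assume that $\preceq$ is a partial order.

Fix a partition of the non-free pairs into *parts* $D_1,\dots,D_m$. A memory state is a tuple $A=(A_1,\dots,A_m)$ of antichains $A_i\subseteq D_i$, all of which are empty before the play starts. A visit to a vertex that raises the set $R$ and answers the set $X$ replaces $A_i$ by

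$$A_i'=\max\nolimits_{\preceq}\bigl(A_i\cup(R\cap D_i)\bigr)\setminus X. \tag{1}$$

Since $X$ is downward closed, we have $\max(S\setminus X)=\max(S)\setminus X$ for every $S\subseteq D_i$. By induction, $A_i$ is always the set of maximal elements among the open pairs of $D_i$.

The *expanded game* $\mathcal G'$ is played on the product of the arena with this memory. It has one Streett pair $(Q'_x,P'_x)$ of edge sets for every $x\in D$. An edge from $(v,A)$ to $(v',A')$ belongs

- to $P'_x$ if $v\in P_x$, and
- to $Q'_x$ if $v\in Q_x$, or if $x$ occurs in $A$ and $(v,v')\in I_x$.

**Lemma 3.1.** *Let $F$ be a part or the set of free pairs. A play lies in $\bigcap_{x\in F}L_x$ if and only if its extension to $\mathcal G'$ satisfies $(Q'_x,P'_x)$ for all $x\in F$.*

*Proof.* Suppose $(Q'_x,P'_x)$ is violated. Then $x$ is answered only finitely often. Moreover, it is raised infinitely often or charged infinitely often while open. In both cases, the play is not in $L_x$.

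Conversely, suppose the play is not in $L_x$. If it violates $(Q_x,P_x)$, then its extension violates $(Q'_x,P'_x)$. Otherwise, $x$ is open from some point on and is charged infinitely often. In particular, $x$ is not free, say $F=D_i$. At almost every edge charging $x$, some $y\succeq x$ lies in $A_i$, and one such $y$ occurs infinitely often. As $I_x\subseteq I_y$ and $P_y\subseteq P_x$, the pair $(Q'_y,P'_y)$ is violated. ∎

By Proposition 2.1(1), solving $\mathcal G'$ solves the bounded game, whatever partition we choose.

**Lemma 3.2.** *Let $\mathcal C$ have bounded width. Then $\mathrm{Solve}(\mathcal C)$ is in coNP. If the defect is bounded as well, it is polynomial-time Turing reducible to solving parity games. If the index is bounded as well, it is in PTIME. The same holds for bounded games.*

*Proof.* Let $w$ bound the width. By Dilworth's theorem, the timed pairs can be split into at most $w$ chains, in polynomial time. We use these chains as parts, and one more part for the remaining non-free pairs. Each part has at most $(d+1)^w$ antichains, so $\mathcal G'$ has polynomial size. This gives membership in coNP for bounded games. For games with costs, a win of Player 1 is certified by a trap as in Proposition 2.1(3), together with certificates for the bounded game on it.

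For the other two claims it suffices to treat bounded games, by Proposition 2.1(2). If $D_i$ is a chain of timed pairs, then $\bigcap_{x\in D_i}L_x$ says that every request of a pair in $D_i$ is answered. This holds if and only if $A_i$ is empty infinitely often. Indeed, if $A_i$ is non-empty from some point on, then its only element never decreases, so it is eventually constant and never answered. Hence the pairs of $D_i$ can be replaced by one Streett pair expressing this Büchi condition.

Also, the untimed pairs of one class have the same set $P'_x$ and can be merged. We are left with one Streett pair per untimed class and at most $w$ others. If the index is bounded, this is a fixed number of pairs.

If the defect is bounded, then all but a fixed number $s$ of these pairs form a chain, of which every edge answers an initial segment. We apply the index appearance record (cf. [14]), which stores a list of all pairs. For an edge, let $i$ and $j$ be the last positions in the list of a pair it answers and raises, respectively, with value $0$ if there is none. The edge gets color $\max(2i,2j-1)$, and the answered pairs move to the front, keeping their relative order.

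In any play, the $q$ pairs that are answered infinitely often eventually occupy the first $q$ positions. The largest color seen infinitely often is then $2q$, unless one of the other pairs is raised infinitely often, in which case it is odd. So we obtain an equivalent parity game.

Start with a list in which the chain appears in increasing order. Every update preserves this property, so at most $(d+s)^s$ lists are reachable. Hence the parity game has polynomial size. ∎

## 4. Solving Games in Small Space via Progress Measures

If the width is unbounded, then $\mathcal G'$ may be exponentially large. We now show how to solve it without constructing it. We begin with a local certificate for Player 1. It is a version of the Rabin measures of Klarlund and Kozen [11], and we include the short proof.

A *label* is a sequence $(r_0,x_1,r_1,\dots,x_l,r_l)$ of distinct pairs $x_i$ and of natural numbers $r_i$ smaller than the number of vertices of $\mathcal G'$. Its size is polynomial in $|\mathcal G|$. Let $e$ be an edge whose source and target carry labels, with numbers $r_i$ and $r'_i$ respectively. We call $e$ *valid* if there is a *witness* $j\ge0$ such that

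- both $r_j$ and $r'_j$ exist, and the labels agree on all earlier entries,
- $e\notin P'_{x_1}\cup\dots\cup P'_{x_j}$, and
- $r'_j<r_j$, or $j\ge1$ and $e\in Q'_{x_j}$.

**Lemma 4.1.**

1. *If the positions of a play of $\mathcal G'$ can be labeled such that every step is valid, then Player 1 wins this play.*
2. *Player 1's winning region $W$ in $\mathcal G'$ can be labeled such that each of his vertices in $W$ has a valid edge into $W$, and all edges leaving Player 0's vertices in $W$ are valid edges into $W$.*

*Proof.* (1) Fix a witness for each step, and let $j$ be the least one that occurs infinitely often. From some point on, the entries before $r_j$ are constant, $x_1,\dots,x_j$ are not answered, and $r_j$ changes only in steps with witness $j$. It cannot decrease in almost all of these steps. Hence $j\ge1$ and $Q'_{x_j}$ is visited infinitely often, so the pair $x_j$ is violated.

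(2) Restrict the graph on $W$ to a positional winning strategy of Player 1 and apply the following procedure. Number the strongly connected components such that edges between components lead to smaller numbers, and append to each label the number of its component.

Now let $C$ be a component containing an edge. Some play traverses exactly the edges of $C$ infinitely often, and Player 1 wins it. So there is an $x$ such that $C$ contains an edge of $Q'_x$ but none of $P'_x$. Append $x$ to the labels in $C$, delete the edges of $Q'_x$ from $C$, and recurse on $C$.

Every edge is eventually deleted or connects two different components. In both cases it is valid. ∎

Next, we isolate a structure that allows us to check such a labeling lazily. An *$(s,\Phi,N)$-key system* assigns to each vertex of $\mathcal G'$ a *key*. This is a sequence of at most $s$ objects called *blocks*, each of which has a weight in $\{1,\dots,\Phi\}$. We require the following.

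- **(K1)** At most $N$ vertices share a key. Keys can be computed, and the vertices with a given key can be listed, in time polynomial in $|\mathcal G|$ and $N$.
- **(K2)** If an edge leads from key $\pi$ to key $\pi'$, then $\pi'$ is a prefix of $\pi$, or $\pi'$ has the strictly larger weight at the first position where the keys differ. Here, a missing block has weight $0$.

**Lemma 4.2.** *Given an $(s,\Phi,N)$-key system, the winner from a vertex of $\mathcal G'$ can be determined in space polynomial in $|\mathcal G|\cdot N\cdot(\Phi+1)^s$.*

*Proof.* We define a finite game in which Prover claims that Player 1 wins from $z_0$ and Refuter disputes this. To *reveal* a vertex $z$, Prover processes all vertices that have not been processed before and whose key is a prefix of the key of $z$, including that key itself. He either labels such a vertex or leaves it unlabeled for good. The vertices that received a label in the most recent revelation are called *fresh*.

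First, Prover reveals $z_0$. He loses unless he labels it. Then the following round is repeated.

1. Refuter picks a fresh vertex $y$. If there is none, Prover wins.
2. An edge $(y,z)$ is picked, by Prover if $y$ belongs to Player 1 and by Refuter otherwise.
3. Prover reveals $z$. He loses unless $z$ now has a label and $(y,z)$ is valid.

We first bound the number of rounds. Let $y$ and $y'$ be picked in consecutive rounds, and let $z$ be revealed in between. The key of $y'$ is a prefix of the key of $z$. It is not a prefix of the key of $y$, since all vertices with such keys had been processed earlier. So it includes the first position where the keys of $y$ and $z$ differ. By (K2), the weight sequence of $y'$, padded with zeros to length $s$, is lexicographically larger than that of $y$. Hence Refuter picks at most $(\Phi+1)^s$ vertices.

Each revelation processes at most $(s+1)N$ vertices. So the finite game can be solved by depth-first search within the claimed space.

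If Player 1 wins from $z_0$, then Prover wins by using the labeling of Lemma 4.1(2).

Conversely, fix a winning strategy for Prover. While playing $\mathcal G'$, Player 1 maintains a history of the finite game that is consistent with this strategy and in which the current vertex $y$ has a label. He cuts this history back to the moment when $y$ was fresh, which does not change the label of $y$, and lets Refuter pick $y$. The next edge $(y,z)$ is chosen by Prover's strategy or by Player 0, and the history is extended accordingly. As Prover does not lose, $z$ has a label and the edge is valid. By Lemma 4.1(1), Player 1 wins the resulting play. ∎

**Lemma 4.3.** *If $\mathcal C$ has bounded spread and bounded parallel width, then $\mathrm{Solve}(\mathcal C)$ and its bounded variant are in PSPACE.*

*Proof.* By Proposition 2.1(2), it suffices to treat bounded games. Let $s$ bound both parameters. Call a class *wide* if it contains an antichain of size $s+1$, which can be tested in polynomial time. The wide classes form a chain, by the bound on parallel width. Let $D_1$ contain the non-free pairs in wide classes, and let $D_2$ contain the other non-free pairs.

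The key of $(v,A_1,A_2)$ lists the non-empty intersections of $A_1$ with the classes, from the largest class to the smallest. It has at most $s$ blocks. An antichain in $D_2$ meets at most $s$ classes, each in at most $s$ pairs. So (K1) holds with $N=n(d+1)^{s^2}$.

For a block $\beta$ in the class $K$, let $S(\beta)$ contain the pairs of $D_1$ that lie in a class strictly below $K$ or are dominated by an element of $\beta$. The weight of $\beta$ is $|S(\beta)|\le d$.

To verify (K2), consider an update (1) from $A_1$ to $A_1'$ such that the new key is not a prefix of the old one. At the first position where they differ, the new key has a block $\beta'$, say in the class $K'$. If the old key has no block there, we are done. So let $\beta$ be its block, in the class $K$.

Take any $x\in\beta$ and some $y\succeq x$ that is maximal in $A_1\cup(R\cap D_1)$. As $A_1$ is an antichain, $y$ lies in none of the earlier blocks, which the two keys share. There are two cases.

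- If $y\in X$, then $X$ contains $K$ and all classes below it. Since $\beta'$ is disjoint from $X$ and the wide classes form a chain, we get $K<K'$.
- If $y\notin X$, then $y$ lies in $\beta'$ or in a later block of the new key. Hence $K\le K'$, and $K=K'$ implies $y\in\beta'$.

If $K<K'$, then $S(\beta)\subsetneq S(\beta')$ by definition. If $K=K'$, then every element of $\beta$ is dominated by one of $\beta'$, so $S(\beta)\subseteq S(\beta')$. This inclusion is strict, because $\beta\ne\beta'$ and these blocks are the sets of maximal elements of $S(\beta)\cap K$ and $S(\beta')\cap K$.

Thus (K2) holds. As $s$ is fixed, Lemma 4.2 yields polynomial space. ∎

## 5. Lower Bounds

We first extract uniform signatures from an arbitrary family. Then we prove the lower bounds that need no costs, and finally we turn open requests into storage.

### 5.1. Unavoidable Patterns

A *pattern of length $N$* is a sequence of one of the following types, in which all pairs are distinct.

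- **(P1)** Untimed pairs $x_1,\dots,x_N$ with $x_j\not\le_P x_i$ for $i<j$.
- **(P2)** Tuples $(x_1,y_1),\dots,(x_N,y_N)$ of untimed pairs, where $x_i$ and $y_i$ are $\le_P$-incomparable and no member of a later tuple is $\le_P$ a member of an earlier one.
- **(P3)** An antichain $x_1,\dots,x_N$.
- **(P4)** An antichain $x_1,\dots,x_N$ with $x_j\not\le_P x_i$ for $i<j$.
- **(P5)** Tuples $(x_1,y_1),\dots,(x_N,y_N)$ whose members form an antichain, where the $x_i$ lie in one class and the $y_i$ lie in one class incomparable to it.

**Lemma 5.1.** *Suppose that index, defect, width, spread, or parallel width is unbounded on $\mathcal C$. Then, given $N\ge2$ in unary, one can compute in polynomial time a signature in $\mathcal C$ that consists of a pattern of length $N$ of type (P1), (P2), (P3), (P4), or (P5), respectively.*

*Proof.* We first show that arbitrarily long patterns occur. For (P3) and (P5) this is immediate. For (P1) and (P4), take suitable pairs from distinct classes and sort them by a linear extension of $\le_P$.

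For (P2), remove the untimed classes step by step. If two of the remaining ones are minimal, remove both and take an untimed pair from each as the next tuple. Otherwise, remove the least remaining class. The classes removed alone form a chain, so the number of tuples is at least half the defect.

Now color each two-element set of positions in a pattern by the relations $\le_P$ and $\le_I$ among the corresponding pairs, $\mathbf 0$, and $\mathbf 1$. There are finitely many colors. By Ramsey's theorem, there is one color for which monochromatic subsequences of every length occur in $\mathcal C$. Such a subsequence is again a pattern, and the signature restricted to it belongs to $\mathcal C$. This signature is determined by the length and the color, and the color can be built into the algorithm. ∎

**Lemma 5.2.** *If the index is unbounded on $\mathcal C$, then solving parity games reduces to $\mathrm{Solve}(\mathcal C)$. If the defect is unbounded, then $\mathrm{Solve}(\mathcal C)$ is coNP-hard. The same holds for bounded games.*

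*Proof.* In (P1) and (P2) no pair is timed, so we may let no edge charge anything. Both cost conditions then coincide with the Streett condition.

Given a parity game with colors at most $2N$, use (P1). Let color $2i-1$ raise $x_i$, and let color $2i$ answer $x_1,\dots,x_i$. This expresses the parity condition.

Given a formula in conjunctive normal form over variables $z_1,\dots,z_N$, use (P2). Again and again, Player 0 picks a clause and Player 1 picks one of its literals. The literal $z_i$ raises $x_i$ and answers all pairs $\le_P y_i$. The literal $\neg z_i$ raises $y_i$ and answers all pairs $\le_P x_i$.

If Player 1 follows a satisfying assignment, consider the literal of largest index that he picks infinitely often. The pair it raises is answered only finitely often, so he wins. Conversely, if he wins, then he does so positionally. Such a strategy does not pick both $z_i$ and $\neg z_i$, as Player 0 would win by alternating between the two clauses. So it defines a satisfying assignment. ∎

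### 5.2. Storing Data in Open Requests

Fix a signature with a non-free pair. We describe arenas as *programs*. Unless stated otherwise, a vertex raises and answers nothing, and an edge charges exactly the timed pairs. The start vertex answers every pair, and each visit to it begins a new *round*.

For a non-free pair $x$, the gadget $\mathrm{test}(x)$ has two vertices. The first answers all $y$ with $x\not\le_P y$ and leads to the second. The second belongs to Player 1. It has an edge to the start vertex, and a self-loop that charges all $y$ with $x\le_I y$. This respects the signature.

The test *succeeds* if some pair dominating $x$ is open when it is entered. This is the case exactly if its self-loop charges an open pair.

The instruction *accept* leads to the start vertex. The instruction *reject* raises some non-free pair $x$ and enters $\mathrm{test}(x)$.

A *cell* in base $B\ge2$ consists of non-free pairs $u_0,\dots,u_{B-1}$ and $u'_0,\dots,u'_{B-1}$. The *challenges* to a digit $a\in[B]$ are the pairs $u_b$ with $b>a$ and the pairs $u'_b$ with $b>B-1-a$.

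- To *write* $a$, the program raises $u_a$ and then $u'_{B-1-a}$.
- The cell *holds* $a$ if these two pairs are open and no open pair dominates a challenge to $a$.
- To *read* the cell, Player 0 announces a digit $a$. Player 1 either continues with this value or enters $\mathrm{test}(x)$ for a challenge $x$ to $a$.

Suppose the cell holds $a^*$. If $a=a^*$, none of these tests succeeds. If $a<a^*$, then $u_{a^*}$ is an open challenge, and if $a>a^*$, then $u'_{B-1-a^*}$ is one.

A program may also contain choices of either player and vertices answering a downward closed set. An execution of one round is *honest* if Player 0 always announces the digit that is held and Player 1 always continues. A program is *sound* if honest executions only read cells that hold a digit, and reach accept or reject within a bounded number of steps.

**Lemma 5.3.** *Player 0 wins from the start vertex of a sound program if and only if she can enforce acceptance in honest executions. This holds for the game with costs and for the bounded game.*

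*Proof.* Suppose she can enforce acceptance. She does so in every round and announces correctly. Then no successful test is entered, so the self-loops of tests never charge an open pair. Apart from these loops, rounds have bounded length. Hence all requests in completed rounds are answered with uniformly bounded cost. A round that never ends contains finitely many requests, and the unanswered ones are charged finitely often. So she wins both games.

Otherwise, Player 1 can enforce rejection, as honest executions form a finite game. He does so in every round, except that he enters a successful test after the first wrong announcement. Thus every round reaches a successful test. In round $i$, he takes its self-loop $i$ times, so this round contains a request of cost at least $i$. He wins both games. ∎

If all pairs of the signature form an antichain, then a cell holds $a$ whenever its open pairs are exactly $u_a$ and $u'_{B-1-a}$.

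**Lemma 5.4.** *If the width is unbounded on $\mathcal C$, then $\mathrm{Solve}(\mathcal C)$ and its bounded variant are PSPACE-hard.*

*Proof.* Given a quantified Boolean formula in prenex conjunctive normal form, use (P3) to obtain one cell in base $2$ per variable. The cells are written in the order of quantification. Player 0 chooses the existential values and Player 1 the universal ones. Then Player 1 picks a clause, Player 0 picks one of its literals, and the corresponding cell is read. The program accepts if the literal is true and rejects otherwise. Now apply Lemma 5.3. ∎

### 5.3. Simulating Turing Machines

We implement the tableau game of Chandra, Kozen, and Stockmeyer [3]. Let $M$ be a deterministic one-tape machine, let $T=B^h$, and consider an input of length $\ell<T$. Assume that $M$ halts on it in fewer than $T$ steps and uses only the tape positions in $[T]$.

Let $\mathrm{Tab}(i,p)$ be the symbol at position $p$ after $i$ steps, together with the state if the head is there. The halting configuration is repeated forever. There is a function $f$, depending only on $M$, with

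$$\mathrm{Tab}(i+1,p)=f\bigl(\mathrm{Tab}(i,p-1),\mathrm{Tab}(i,p),\mathrm{Tab}(i,p+1)\bigr),$$

where positions are taken modulo $T$. We may assume that $M$ accepts if and only if $\mathrm{Tab}(T-1,0)$ is a designated symbol $\alpha_{\mathrm{acc}}$.

A *slot* consists of $2h$ cells in base $B$ and stores two numbers $t,p\in[T]$. Distinct cells use disjoint sets of pairs. The vertices of the program remember the *current* slot and a symbol $\alpha$. Together, these represent Player 0's claim that $\mathrm{Tab}(T-1-t,p)=\alpha$.

The program writes $(0,0)$ into a first slot, sets $\alpha=\alpha_{\mathrm{acc}}$, and repeats the following steps.

1. Read the digits of $t$. If $t=T-1$, compute $\min(p,\ell)$ by reading $p$ from its most significant digit on. This determines $\mathrm{Tab}(0,p)$. Accept if it equals $\alpha$, and reject otherwise.
2. Player 0 picks symbols $\alpha_{-1},\alpha_0,\alpha_1$. Reject unless $f(\alpha_{-1},\alpha_0,\alpha_1)=\alpha$. Player 1 picks $\delta\in\{-1,0,1\}$, and $\alpha$ becomes $\alpha_\delta$.
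3. Select a new slot. Write $t+1$ and $(p+\delta)\bmod T$ into it, digit by digit, while reading the current slot.
4. Answer all pairs of certain old slots, and make the new slot current.

Assume that all reads return the stored digits. Then the loop is entered at most $T$ times. Player 0 can keep a true claim true. If the claim is false, she is rejected or picks an incorrect symbol, so Player 1 can keep it false. Hence she can enforce acceptance if and only if $M$ accepts.

A vertex stores only a fixed number of symbols, slot names, digit positions, digits, and carries, and one number that is at most $\ell$. With at most $hB+1$ slots, the arena can therefore be constructed in time polynomial in $hB+\ell$. The degree of this polynomial does not depend on $M$.

It remains to schedule the slots. If two slots can be answered independently of each other, we simply alternate between them. For nested responses we use the following *counter schedule*.

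The slots are $(i,j)$ for $i\in[h]$ and $1\le j<B$, together with the first slot $(h,1)$. They are ordered lexicographically. Let $t_{h-1}\cdots t_0$ be the digits of $t$, and let $i$ be least with $t_i<B-1$. Both $i$ and $t_i$ are found in Step 1. The new slot is $(i,t_i+1)$, and Step 4 answers all smaller slots.

For example, let $B=2$ and $h=3$, and name the slots by their first component. They are written in the order $3,0,1,0,2,0,1,0$.

Call a slot *occupied* if it contains an open pair.

**Lemma 5.5.** *Under the counter schedule, the occupied slots at the beginning of Step 1 are $(h,1)$ and the slots $(i,t_i)$ with $t_i>0$. The smallest one is current. In each of their cells, the open pairs are exactly those raised by the last write.*

*Proof.* This holds for $t=0$. Assume it for some $t<T-1$. The new slot $(i,t_i+1)$ is not occupied before Step 3. The occupied slots below it are exactly those whose first component is at most $i$. Step 4 empties them and leaves the others untouched. The number $t+1$ has zeros below position $i$, the digit $t_i+1$ at position $i$, and the digits of $t$ above. So the claim holds for $t+1$. ∎

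**Lemma 5.6.** *If spread or parallel width is unbounded on $\mathcal C$, then $\mathrm{Solve}(\mathcal C)$ and its bounded variant are EXPTIME-hard.*

*Proof.* For a language in EXPTIME, we can take $B=2$ and $h$ polynomial in $\ell$.

If the parallel width is unbounded, use (P5). We build one slot from the $x_i$ and one from the $y_i$, and alternate between them. Step 4 answers the class of the old slot, which is downward closed.

If the spread is unbounded, use (P4) and the counter schedule. We distribute $x_1,x_2,\dots$ over the slots in increasing order. Then Step 4 answers an initial segment of the pattern, which is downward closed.

In both cases, all pairs form an antichain, and the cells of the current slot contain exactly the open pairs of their last write. So the program is sound, and Lemma 5.3 applies. ∎

Theorem 2.3 now follows. The upper bounds are Proposition 2.1(4) and Lemmas 4.3 and 3.2. The lower bounds are Lemmas 5.6, 5.4, and 5.2.

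If $\le_P$ is a linear order, then our programs are parity games with multiple cost functions. A vertex raising the $i$-th pair gets color $2i-1$, a vertex answering the first $i$ pairs gets color $2i$, and all other vertices get color $0$. With Example 2.4, we obtain the following.

**Corollary 5.7.** *Solving (bounded) parity games with multiple cost functions is EXPTIME-complete, even if $I_1\supseteq I_3\supseteq I_5\supseteq\cdots$. If $I_1\subseteq I_3\subseteq I_5\subseteq\cdots$, it is polynomial-time Turing equivalent to solving parity games.*

## 6. Parity Games with $k$ Cost Functions

For each fixed $k\ge1$, parity games with $k$ cost functions fall under Case 4 of Theorem 2.3. In this section, we study how their complexity grows with $k$. Time is measured on deterministic multi-tape Turing machines. Passing to a polynomially related model only changes the constant $\gamma$ below.

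**Theorem 6.1.** *The following holds for (bounded) parity games $\mathcal G$ with $k$ cost functions and $d$ odd colors.*

1. *They can be solved by solving at most $n+1$ parity games of size $(d+1)^k|\mathcal G|^{O(1)}$.*
2. *The winner can be determined in space $|\mathcal G|^{O(\sqrt k)}$.*
3. *There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, the winner cannot be determined in time $O(|\mathcal G|^{\gamma\sqrt k})$.*
4. *Unless the Exponential Time Hypothesis fails, the winner cannot be determined in time $F(k)\,|\mathcal G|^{o(k)}$ for any computable function $F$.*

*Proof.* We use the signature in which $\le_P$ is the order of the colors, $\le_I$ relates the pairs that share a cost function, and no pair is free or timed. Then $y$ dominates $x$ if and only if $y\ge_P x$ and both have the same cost function.

For the upper bounds, we may assume $k\le d$, and by Proposition 2.1(2) we consider bounded games. We use a single part. A memory state then contains the largest open pair of each cost function, if there is one.

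(1) There are at most $(d+1)^k$ memory states. The pairs of $\mathcal G'$ form a chain, so the index appearance record from Lemma 3.2 needs only one list.

(2) Let $s=\lceil\sqrt k\rceil$ and identify the pairs with $1,\dots,d$. Sort the memory state in decreasing order, cut it into blocks of length $s$, and drop the last block if it is incomplete. This is the key. It has at most $s$ blocks, and at most $n(d+1)^s$ vertices share it. The weight of a block is the sum of its entries, which is at most $sd$.

Raising pairs neither shortens the sorted list nor decreases the entry at any position. Answering removes a suffix. So each block of the new key is entrywise at least the old block at the same position, if that block exists. If the two differ, the new one has larger weight. This is (K2), and Lemma 4.2 yields the bound.

(3) Let $e$ be a large integer. By the time hierarchy theorem, some language $L$ is decidable in time $O(\ell^{e+1})$ but not in time $O(\ell^e)$. A one-tape machine decides $L$ in time $O(\ell^{2e+2})$. For all sufficiently long inputs, we can therefore apply Section 5.3 with $B=\ell$, $h=2e+3$, and the counter schedule.

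Order the pairs linearly, slot by slot, such that $u_0<u_1<\cdots$ and $u'_0<u'_1<\cdots$ in each cell. Two pairs share a cost function exactly if

- they lie in slots $(i,j)$ and $(i,j')$ with $j\equiv j'\pmod 2$,
- their cells have the same position within these slots, and
- both are primed or both are unprimed.

This uses at most $8h(h+1)$ cost functions, independently of $\ell$.

By Lemma 5.5, the only two slots with the same first component that are ever occupied simultaneously are $(i,t_i)$ and the new slot $(i,t_i+1)$. They use different cost functions. So if $a$ was last written into a cell of the current slot, then $u_a$ and $u'_{B-1-a}$ are the only open pairs with their respective cost functions. They dominate no challenge to $a$. Hence the cell holds $a$, and the program is sound.

We have reduced $L$ to games with $8(2e+3)(2e+4)$ cost functions in time $O(\ell^c)$, where $c$ does not depend on $e$. Given a large $k$, let $e=\lfloor\sqrt k/7\rfloor$. Then $8(2e+3)(2e+4)\le k$ and $e\ge\max(c,\sqrt k/8)$. An algorithm running in time $O(|\mathcal G|^{e/c})$ would decide $L$ in time $O(\ell^e)$. Thus $\gamma=1/(8c)$ has the desired property.

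(4) Consider a loop-free graph with vertex set $[B]$ and a number $q\ge2$. Use $q$ cells in base $B$, ordered as above. Each cell has two cost functions of its own, one for its primed and one for its unprimed pairs. Player 1 writes a vertex into each cell. Player 0 picks two different cells, both are read, and the program accepts exactly if the two vertices are not adjacent.

This program is sound and has $2q$ cost functions. Player 1 wins if and only if the graph has a clique of size $q$. Under the Exponential Time Hypothesis, this cannot be decided in time $F(q)B^{o(q)}$ [7]. ∎

**Remark 6.2.** Item 2 indicates why the square root appears in Item 3. Suppose that every language in $\mathrm{DTIME}(\ell^e)$ could be reduced to games with $o(e^2)$ cost functions, in polynomial time of a degree independent of $e$. Then Item 2 would give $\mathrm{DTIME}(\ell^e)\subseteq\mathrm{DSPACE}(\ell^{o(e)})$.

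## 7. Conclusion

We have classified Streett games with costs by the inclusions between their response sets and between their cost functions. Table 1 evaluates Theorem 2.3 on some natural families. Its first two columns are the classical and the finitary games. The table also applies to the bounded variants.

| response sets | all costs zero | all costs one | $k$ cost functions ($k\ge1$ fixed) | one cost function per pair |
|---|---|---|---|---|
| fixed number, nested | PTIME | PTIME | PTIME | PSPACE-complete |
| fixed number $\ge2$, unrelated | PTIME | PTIME | PTIME | EXPTIME-complete |
| one chain | parity | PTIME | parity | EXPTIME-complete |
| two chains | coNP-complete | PTIME | coNP-complete | EXPTIME-complete |
| arbitrary | coNP-complete | EXPTIME-complete | EXPTIME-complete | EXPTIME-complete |

*Table 1. The complexity of determining the winner. "Parity" means polynomial-time Turing equivalent to solving parity games.*

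Two questions remain. First, our signatures do not constrain the request sets. Inclusions between them restrict which sets of pairs can be open simultaneously, and we do not know whether this creates further cases. Second, for parity games with $k$ cost functions, the unconditional lower bound on the exponent is of order $\sqrt k$, while the conditional one is of order $k$. By Remark 6.2, closing this gap by a more economical simulation would yield a much more space-efficient simulation of deterministic time.
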